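\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Err}{\operatorname{Err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{When Distributed Selection Needs No Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed regression, $K$ machines each select predictors, and a central machine keeps those with at least $r$ votes. Selective inference in this setting has proceeded by conditioning on every local selection. We ask how much bias there is to correct. For $p$ candidate predictors, an aggregated model of expected size at most $d\le p/3$, and $r\le K/2$, we determine the largest mutual information between that model and the full-data estimator, over arbitrary selection rules on identical machines. It is of order
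\[
\frac{rd}{K}\Big\{\log\frac pd+\min\Big(r,\log\frac pd\Big)\log\frac Kr\Big\}.
\]
For the union rule, $r=1$, it equals $(1+o(1))(d/K)\log(pK/d)$ as $d/p\to0$. When the information tends to zero, ordinary full-data confidence intervals are asymptotically valid given the selected model, even if that model remains random and the local algorithms are unknown. A Lasso example shows that the threshold cannot be improved. The upper bound holds in finite samples for Gaussian responses and carries over asymptotically to generalized linear models.
\end{abstract}

\section{Introduction}

When data are spread over many machines, a cheap way to choose a regression model is to let the machines vote. Each one selects predictors from its own sample, and a central machine keeps the predictors named often enough. The chosen model is then fitted to all of the data. Because the data are used twice, the usual confidence intervals may fail to cover.

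\citet{LP} developed selective inference for this workflow. They focus on the union of $K$ local Lasso models and construct an approximate likelihood conditional on all the local signs and subgradients. They motivate the correction with an experiment on two local machines, in which uncorrected intervals undercover.

What happens to the bias as machines are added? Each new machine brings another data-dependent choice, so one might expect the bias to grow. We show that for the union rule, at a given model size, it disappears. If the union contains $d$ of $p$ predictors on average, no correction is needed once $K\gg d\log(pK/d)$, whatever algorithms the machines run. For inference on one prespecified parameter given that its predictor was selected, the factor $d$ can be dropped. The aggregation rule is decisive. When half of the votes are required, the worst-case bias has the same order as under unrestricted selection from the pooled data. We find the sharp rate for every vote threshold between these two.

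Section~\ref{sec:setup} formulates the problem and reviews earlier work. Section~\ref{sec:method} describes the intervals, and Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:glm} treats generalized linear models, and Section~\ref{sec:end} concludes. The main proofs are in the Appendix.

\section{Problem setup and background}\label{sec:setup}

\subsection{Setup}

There are $K$ local machines and a central machine, numbered $0$, whose sample may be empty. Machine $k$ holds a fixed design $X^{(k)}$ and a response
\[
Y^{(k)}=\mu^{(k)}+\sigma Z_k,\qquad Z_k\sim\N(0,I_{n_k}).
\]
The means are arbitrary and $\sigma$ is known. The stacked design $X$ has full column rank $p$.

Each local machine $k\in[K]$ returns a set $\hE^{(k)}\subseteq[p]$. This may be any measurable function of $Z_k$ and a private random seed $U_k$. All the $Z_k$ and $U_k$ are independent. For a threshold $r\in[K]$, the vote counts and the aggregated model are
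\[
V_j=\sum_{k=1}^K 1\{j\in\hE^{(k)}\},\qquad \hE=\{j:V_j\ge r\}.
\]

For a fixed $E\subseteq[p]$, the target is $\beta_E=(X_E^\top X_E)^{-1}X_E^\top\mu$. Let $T_{E,j}$ be the error of the full-data least squares estimate of $\beta_{E,j}$, divided by its usual standard error. Put $A_k=(X^\top X)^{-1/2}X^{(k)\top}$, so that
\begin{equation}\label{eq:pool}
\sum_{k=0}^K A_kA_k^\top=I,\qquad \bar Z:=\sum_{k=0}^K A_kZ_k\sim\N(0,I).
\end{equation}
Every $T_{E,j}$ equals $u^\top\bar Z$ for a fixed unit vector $u$. The largest leverage of a local machine is
\[
\rho=\max_{k\in[K]}\|A_k\|_{\mathrm{op}}^2 .
\]
If $X^{(k)\top}X^{(k)}=\rho_kX^\top X$, where $\rho_k$ is the share of the sample on machine $k$, then $\rho=\max_{k\in[K]}\rho_k$. We write $|\cdot|$ for Euclidean norm and for cardinality. Logarithms are natural.

\subsection{Problem}

The \emph{naive interval} treats $\hE$ as fixed. It covers when $|T_{\hE,j}|\le z_{1-\alpha/2}$. We measure its conditional coverage error by
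\begin{equation}\label{eq:err}
\Err=\sum_{E\ne\emptyset}\PP(\hE=E)\max_{j\in E}
\Big|\PP\big(|T_{E,j}|\le z_{1-\alpha/2}\mid\hE=E\big)-(1-\alpha)\Big|.
\end{equation}
The effect of selection on all the naive pivots together is measured by the \emph{leakage}, the mutual information
\[
\cL=I(\bar Z;\hE).
\]
We consider two questions.
\begin{enumerate}
\item How large can $\cL$ be, given $K$, $r$, $p$ and the expected model size?
\item For which values of these quantities is the naive interval valid for all local selection rules?
\end{enumerate}

\subsection{Some background}

The link between information and selection bias is well known; see \citet{RZ} and, for coverage, \citet{Ban}. We record the forms that we need. Here $\kl$ is the relative entropy between Bernoulli laws.

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{enumerate}
\item[(i)] $\Err\le\sqrt{\cL/2}$.
\item[(ii)] $\E\,|\E[\bar Z\mid\hE]|^2\le2\cL$.
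\item[(iii)] Assign a unit vector $u_E$ to each $E$. If $0<\alpha'\le\alpha<1$ and $\kl(\alpha\|\alpha')\ge\cL$, then $\PP(|u_{\hE}^\top\bar Z|>z_{1-\alpha'/2})\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The leakage is the expected relative entropy of the law of $\bar Z$ given $\hE$ with respect to $\N(0,I)$. Pinsker's and Jensen's inequalities give (i). A law with mean $m$ has relative entropy at least $|m|^2/2$, which gives (ii). The event in (iii) would have probability $\alpha'$ if $\bar Z$ and $\hE$ were independent. Its actual probability $a$ therefore satisfies $\kl(a\|\alpha')\le\cL$, so $a\le\alpha$.
\end{proof}

\subsection{Contributions and other related work}

We prove a finite-sample bound on $\cL$ for every vote threshold. We show that it gives the correct order throughout $r\le K/2$, and the correct constant when $r=o(\log(p/d))$. We then show that the same rate decides whether a naive interval is valid after distributed Lasso selection in an explicit design.

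For an unrestricted selection rule with $\E|\hE|=d$, the available bound is $\cL\le H(\hE)\le d\log(ep/d)$, as in \citet{RZ} and \citet{Ban}. Simultaneous inference over models of size $d$ likewise widens intervals by order $\sqrt{d\log(ep/d)}$ in the worst case \citep{Berk,BBN}. Neither bound improves with $K$. \citet{ZWS} justify naive intervals when the Lasso model is asymptotically deterministic. Our results allow $H(\hE)\to\infty$. \citet{YTZ} extend the conditional method of \citet{LP} to quantile regression. Voting has been studied for support recovery by \citet{CX} and \citet{FN}.

The closest technical results concern communication constraints. A conditional entropy power argument, as in \citet{Ooh}, gives $\cL\le K^{-1}\sum_kH(\hE^{(k)})$ for identical machines. \citet{BO} bound the Fisher information of an interactive transcript by its mutual information with the data. A union can be computed by letting machines take turns announcing only new predictors. Applied to that protocol, their result would give our bias bound for $r=1$ on identical machines.

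For $r\ge2$, the local sets can contain $p^{1-1/r}d^{1/r}$ votes in total while $\E|\hE|=d$. Their entropy is then polynomial in $p$. We obtain a logarithmic dependence by revealing only the votes that can affect the outcome. The machines are dependent given this information, and controlling that dependence is the main step of the proof.

Our proof starts from the entropy formula of \citet{Fol}, which \citet{Leh} used to prove the entropy power inequality. It also uses a leave-two-out covariance identity of a kind familiar from cross-validation \citep{KLVV}. Qualitative precedents for the contrast between union and majority are the asymptotic independence of sums and maxima \citep{CT} and the role of majority in noise sensitivity \citep{BKS}.

\section{Inference without conditioning on local selections}\label{sec:method}

The procedure uses the same messages as inference in a fixed model \citep{LX}.
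\begin{enumerate}
\item The local machines send $\hE^{(k)}$. The central machine broadcasts the resulting model $E$.
\item Each machine sends $X_E^{(k)\top}X_E^{(k)}$ and $X_E^{(k)\top}Y^{(k)}$. The central machine computes the full-data estimate and its usual standard errors.
\item Given a bound $\delta\ge\cL$ from Section~\ref{sec:theory}, it solves $\kl(\alpha\|\alpha')=\delta$ for $\alpha'\le\alpha$. It reports the usual intervals with multiplier $z_{1-\alpha'/2}$.
\end{enumerate}
By Lemma~\ref{lem:basic}(iii), any coefficient chosen as a function of $\hE$ is covered with marginal probability at least $1-\alpha$ in finite samples. Since $\kl(\alpha\|\alpha')\ge\alpha\log(1/\alpha')-\log2$, the multiplier is $O_\alpha(1+\sqrt\delta)$. It tends to $z_{1-\alpha/2}$ as $\delta\to0$. In that regime one can use the naive interval itself, with $\Err\le\sqrt{\delta/2}$.

The gain over conditioning can be large. Suppose that $\mu=X\beta$ and $X^{(k)\top}X^{(k)}=n_kI$. The Lasso subgradient on machine $k$ determines $X_j^{(k)\top}Y^{(k)}$ for every $j$ that the machine did not select. Given the signs and subgradients, the Fisher information for $\beta_j$ is therefore at most the fraction
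\[
\rho_0+\sum_{k:\,j\in\hE^{(k)}}\rho_k
\]
of its full-data value. For a predictor with few votes, this is close to what sample splitting provides. The intervals above have asymptotically the full-data length when $\delta\to0$.

\section{Theory}\label{sec:theory}

\subsection{An upper bound on the leakage}\label{sec:upper}

For an integer $b\in[r]$, define
\[
d_b=\sum_{j=1}^p\PP(V_j>r-b),\qquad M_b=\sum_{s=r-b+1}^{r}\binom Ks .
\]
Thus $d_1=\E|\hE|$, while $d_b$ also counts predictors that miss the threshold by fewer than $b$ votes.

\begin{theorem}\label{thm:upper}
For arbitrary local selection rules and every $b\in[r]$,
\begin{equation}\label{eq:main}
\cL\le\rho\Big(1+\frac{r-1}{b^2}\Big)\,d_b\Big(r+\log\frac{pM_b}{d_b}\Big),
\end{equation}
where the right side is zero if $d_b=0$. This holds for any matrices $A_k$ satisfying \eqref{eq:pool}, whatever the dimension of $\bar Z$.
\end{theorem}

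The proof is in Appendix~\ref{app:upper}. Three special cases are useful.

\begin{corollary}\label{cor:cases}
The following assertions hold for arbitrary local selection rules.
\begin{enumerate}
\item[(i)] Under the union rule, if $\E|\hE|\le d\le p$, then $\cL\le\rho\,d\log(epK/d)$.
\item[(ii)] If $\pi_j=\PP(j\in\hE)>0$, then
\[
\KL\big(\operatorname{Law}(\bar Z\mid j\in\hE)\,\big\|\,\N(0,I)\big)
\le\rho\,r\Big\{r+\log\binom Kr+\log\frac1{\pi_j}\Big\}.
\]
\item[(iii)] With $r_*=\min(r,K+1-r)$, we have $\cL\le2\rho\,p\,r_*\log(e^2K/r_*)$.
\end{enumerate}
\end{corollary}

Part (ii) involves neither $p$ nor the model size. For example, take the union rule with $K=192$, $\rho=1/K$ and $\pi_j=0.01$. Given that $j$ is selected, any prespecified least squares contrast has bias at most $0.34$ standard errors. Selecting on the upper $1\%$ tail of the pooled statistic would give a bias of $2.67$ standard errors.

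Part (iii) requires no knowledge of the selection rules. For fixed $p$ and $\rho=O(1/K)$, it shows that naive intervals become valid whenever $r/K$ tends to $0$ or $1$ as $K\to\infty$.

\subsection{The sharp rate}\label{sec:sharp}

Call a problem \emph{balanced} if the central sample is empty, the local Gram matrices are equal, and the sets $\hE^{(k)}$ are identically distributed. Then $\rho=1/K$. Let $\cL^*=\cL^*(K,r,p,d)$ be the supremum of $\cL$ over balanced problems with $\E|\hE|\le d$. Put
\[
\ell=\log\frac pd,\qquad
\cR=\frac{rd}{K}\Big\{\ell+\min(r,\ell)\log\frac Kr\Big\}.
\]

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C>0$ such that, for $1\le r\le K/2$ and $0<d\le p/3$,
\[
c\,\cR\le\cL^*\le C\,\cR .
\]
Along any sequence in this range with $\ell/r\to\infty$,
\[
\cL^*=(1+o(1))\,\frac{rd}{K}\log\frac{p\binom Kr}{d}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For $r\ge\ell$, the rate is the centralized value $d\ell$ multiplied by a factor of order $(r/K)\log(K/r)$. This factor vanishes when the required share of votes does. It is constant at $r=K/2$.

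Large leakage need not, by itself, invalidate the interval for a particular coefficient. The next theorem shows that it can, even for the Lasso in a correctly specified model with one signal. As in \citet{LP}, the Lasso penalty may have predictor-specific weights.

\begin{theorem}\label{thm:lasso}
Take any sequence in the range of Theorem~\ref{thm:sharp} with $d\to\infty$. There are balanced linear models with $p+1$ predictors and one nonzero coefficient, and local Lasso penalties, for which the following assertions hold.
\begin{enumerate}
\item[(i)] $\E|\hE|\le d+2$, and $\hE$ contains the signal with probability tending to one.
\item[(ii)] On a suitable extension of the probability space, the naive pivot $T$ for the signal satisfies
\[
T=N-(1+o_p(1))\Delta,\qquad N\sim\N(0,1),
\]
where $\Delta>0$ is deterministic and $\Delta^2\asymp\cR$. If $\ell/r\to\infty$, then $\Delta^2\sim2\cL^*$.
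\end{enumerate}
In these models, naive coverage tends to $1-\alpha$ if and only if $\cR\to0$. If $\cR\to\infty$, coverage tends to zero for every deterministic multiplier that is $o(\sqrt{\cR})$.
\end{theorem}

The proof is in Appendix~\ref{app:lasso}. Thus the order $1+\sqrt{\cR}$ of the multiplier in Section~\ref{sec:method} is optimal. When $\ell/r\to\infty$, the example also attains the bias bound of Lemma~\ref{lem:basic}(ii) with its exact constant.

\section{Generalized linear models}\label{sec:glm}

We now use the asymptotic regime of \citet{LP}. The numbers $p$, $K$ and $r$ are fixed. The $n$ observations $(x_i,y_i)$ are i.i.d., with a law that may depend on $n$. The shares satisfy $n_k/n\to\rho_k$, with $\rho_k>0$ for $k\in[K]$. Each machine selects by an arbitrary rule based on its own observations and seed. Let $T_{E,j}$ be the full-data Wald pivot in the fixed model $E$.

\begin{assumption}\label{as:linear}
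The vector $(T_{E,j})_{E\subseteq[p],\,j\in E}$ equals $n^{-1/2}\sum_{i=1}^n\psi_n(x_i,y_i)+o_p(1)$. The vectors $\psi_n$ have mean zero, uniformly integrable squared norms, and covariances converging to a matrix $\Sigma$ with unit diagonal.
\end{assumption}

This is the usual linear expansion for fixed models, such as holds for the aggregated maximum likelihood estimator of \citet{LX} under standard conditions. It allows misspecification when sandwich standard errors are used. It places no condition on selection.

\begin{theorem}\label{thm:glm}
Suppose Assumption~\ref{as:linear} holds, and fix $b\in[r]$. Let $\delta$ be the limit superior of the right side of \eqref{eq:main}, with $\rho=\max_{k\in[K]}\rho_k$. Then $\limsup_n\Err\le\sqrt{\delta/2}$. In particular, for the union rule with equal local shares and $\E|\hE|\le d\le p$,
\[
\limsup_{n\to\infty}\Err\le\sqrt{\frac{d\log(epK/d)}{2K}} .
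\]
\end{theorem}

The proof is in Appendix~\ref{app:glm}.

\section{Conclusion}\label{sec:end}

Whether distributed selection needs a correction depends on the aggregation rule and the number of machines. For vote thresholds up to $K/2$, the worst case is governed by $\cR$. When $\cR$ is small, ordinary intervals use all the data, require no central sample, and apply after unknown local algorithms.

The guarantee has limits. The error \eqref{eq:err} averages over selected models, so it says little about a very improbable model. Conditional methods remain appropriate for such models and for small $K$. The local rules may not use responses from other machines, which excludes tuning on the pooled data. Finally, small leakage has a cost for selection. The left side of Lemma~\ref{lem:basic}(ii) is the trace of the Fisher information in $\hE$ about the standardized coefficients. A model that needs no correction is therefore insensitive to changes of one full-data standard error in those coefficients.

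\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Supporting results}

The first lemma is F\"ollmer's entropy formula, written for mutual information.

\begin{lemma}\label{lem:follmer}
Let $Z$ and $G$ be standard normal vectors of the same dimension. Let $W$ take finitely many values, with $(Z,W)$ independent of $G$. For $0<t<1$, set
\[
Z(t)=tZ+\sqrt{t(1-t)}\,G,\qquad \xi(t)=\frac{Z-Z(t)}{1-t}.
\]
Then $\xi(t)$ is centered and independent of $Z(t)$, and
\[
I(Z;W)=\frac12\int_0^1\E\,\big|\E[\xi(t)\mid Z(t),W]\big|^2\,dt .
\]
\end{lemma}

\begin{proof}
The pair $(Z(t),Z)$ has the law of $(B_t,B_1)$ for a Brownian motion $B$. This gives the first assertion. For each $w$ of positive probability, put $f_w(z)=\PP(W=w\mid Z=z)$ and $f_w(t,z)=\E f_w(z+\sqrt{1-t}\,G)$. Gaussian integration by parts gives
\[
\E[\xi(t)\mid Z(t)=z,\,W=w]=\nabla\log f_w(t,z).
\]
Apply It\^o's formula for $x\log x$ to the bounded martingale $f_w(t,B_t)$. This yields
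\[
\E[f_w(Z)\log f_w(Z)]-\PP(W=w)\log\PP(W=w)
=\frac12\int_0^1\E\,\frac{|\nabla f_w(t,B_t)|^2}{f_w(t,B_t)}\,dt .
\]
Sum over $w$.
\end{proof}

Give each machine an independent standard normal vector $G_k$, and define $Z_k(t)$ and $\xi_k(t)$ as in the lemma. Write $D_k=(Z_k,U_k,G_k)$, and let $D_{-k}$ collect all $D_l$ with $l\ne k$. For vector-valued processes, put
\[
\langle u,v\rangle=\frac12\int_0^1\E[u(t)^\top v(t)]\,dt,\qquad \|u\|^2=\langle u,u\rangle .
\]
Let $q_{kj}=\PP(j\in\hE^{(k)})$, and let $h$ be the binary entropy function. For $k\in[K]$ and a fixed set $S\subseteq[p]$, define
\[
v_k^S(t)=\E\big[\xi_k(t)\mid Z_k(t),\ \hE^{(k)}\cap S\big].
\]

\begin{lemma}\label{lem:drift}
We have $v_k^\emptyset=0$. If $S\subseteq S'$, then
\begin{align}
\E\big[v_k^{S'}(t)\mid Z_k(t),\ \hE^{(k)}\cap S\big]&=v_k^S(t),\label{eq:tower}\\
\|v_k^{S'}-v_k^S\|^2&\le\sum_{j\in S'\setminus S}h(q_{kj}).\label{eq:increment}
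\end{align}
If $S_1\subseteq S_2\subseteq S_3\subseteq S_4$, then $v_k^{S_2}-v_k^{S_1}$ and $v_k^{S_4}-v_k^{S_3}$ are orthogonal.
\end{lemma}

\begin{proof}
The first assertion follows from the independence of $\xi_k(t)$ and $Z_k(t)$. The tower property gives \eqref{eq:tower} and the orthogonality. By Pythagoras and Lemma~\ref{lem:follmer}, the left side of \eqref{eq:increment} equals
\[
I(Z_k;\hE^{(k)}\cap S')-I(Z_k;\hE^{(k)}\cap S).
\]
This is at most the entropy of $\hE^{(k)}\cap(S'\setminus S)$, and subadditivity of entropy gives \eqref{eq:increment}.
\end{proof}

When $S$ is a function of $D_{-k}$, we define $v_k^S$ by substituting its value. Since $D_k$ and $D_{-k}$ are independent, Lemma~\ref{lem:drift} holds for such sets conditionally on $D_{-k}$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $V_j^{<k}$ count the votes for $j$ from machines $1,\dots,k-1$. Let $V_j^{-k}$ and $V_j^{-k,-l}$ count its votes with the indicated machines omitted. For distinct $k,l\in[K]$, define
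\[
S_k(s)=\{j:V_j^{<k}<r,\ V_j^{-k}\ge s\},\qquad
S_k^l(s)=\{j:V_j^{<k}<r,\ V_j^{-k,-l}\ge s\}.
\]
These sets are functions of $D_{-k}$. Machine $l$ is omitted only from the second condition in $S_k^l(s)$. Put
\[
m_k=\frac1b\sum_{s=r-b}^{r-1}v_k^{S_k(s)},\qquad
m_k^l=\frac1b\sum_{s=r-b}^{r-1}v_k^{S_k^l(s)} .
\]

\paragraph{Step 1: reduction to the processes $m_k$.}
By \eqref{eq:pool}, $\sum_kA_kG_k$ is standard normal. Apply Lemma~\ref{lem:follmer} to this vector, $\bar Z$ and $\hE$. The associated processes are
\[
\bar Z(t)=\sum_{k=0}^KA_kZ_k(t),\qquad \bar\xi(t)=\sum_{k=0}^KA_k\xi_k(t).
\]
The vote of machine $k$ on $j$ can affect $\hE$ only if $V_j^{-k}=r-1$. In that case $j\in S_k(s)$ for every $s\le r-1$. Hence, for each such $s$, the pair $(\bar Z(t),\hE)$ is a function of
\[
\big(D_{-k},\ Z_k(t),\ \hE^{(k)}\cap S_k(s)\big).
\]
The conditional mean of $\xi_k(t)$ given these variables is $v_k^{S_k(s)}(t)$. Averaging over $s$ gives
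\[
\E[\xi_k(t)\mid\bar Z(t),\hE]=\E[m_k(t)\mid\bar Z(t),\hE].
\]
The central machine contributes zero, because $\E[\xi_0(t)\mid D_{-0},Z_0(t)]=0$. Jensen's inequality now yields
\begin{equation}\label{eq:step1}
\cL\le\Big\|\sum_{k=1}^KA_km_k\Big\|^2 .
\end{equation}

\paragraph{Step 2: the cross terms.}
We claim that, for $l<k$,
\begin{equation}\label{eq:cross}
\langle A_km_k,A_lm_l\rangle=\big\langle A_k(m_k-m_k^l),\,A_l(m_l-m_l^k)\big\rangle .
\end{equation}
Since $k>l$, the process $m_l^k$ is a function of $D_{-k}$. Also $\E[m_k(t)\mid D_{-k}]=0$. Therefore
\begin{equation}\label{eq:zero1}
\langle A_km_k,A_lm_l^k\rangle=0 .
\end{equation}

Next let $Q=S_l^k(r-1)$. This set is a function of $D_{-l}$. It is contained in both $S_l(s)$ and $S_l^k(s)$ for every $s\le r-1$. By \eqref{eq:tower},
\begin{equation}\label{eq:meanzero}
\E\big[m_l(t)-m_l^k(t)\mid D_{-l},\ Z_l(t),\ \hE^{(l)}\cap Q\big]=v_l^Q(t)-v_l^Q(t)=0 .
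\end{equation}
The process $m_k^l$ depends on machine $l$ only through the conditions $V_j^{<k}<r$. The vote of $l$ affects such a condition only when exactly $r-1$ other machines before $k$ vote for $j$. Then $V_j^{<l}\le r-1$ and $V_j^{-k,-l}\ge r-1$, so $j\in Q$. Thus $m_k^l$ is a function of $D_{-l}$ and $\hE^{(l)}\cap Q$. By \eqref{eq:meanzero},
\begin{equation}\label{eq:zero2}
\big\langle A_km_k^l,\,A_l(m_l-m_l^k)\big\rangle=0 .
\end{equation}
Equations \eqref{eq:zero1} and \eqref{eq:zero2} prove \eqref{eq:cross}.

The right side of \eqref{eq:cross} is at most $\frac\rho2(\|m_k-m_k^l\|^2+\|m_l-m_l^k\|^2)$. Expanding \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\cL\le\rho\sum_{k=1}^K\Big(\|m_k\|^2+\sum_{l\ne k}\|m_k-m_k^l\|^2\Big).
\end{equation}

\paragraph{Step 3: orthogonal increments.}
Put
\[
H_k=\sum_{j=1}^ph(q_{kj})\,\PP\big(j\in S_k(r-b)\big).
\]
Convexity and \eqref{eq:increment} give $\|m_k\|^2\le H_k$.

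Omitting a machine removes at most one vote from each predictor, so
\[
S_k(s+1)\subseteq S_k^l(s)\subseteq S_k(s).
\]
For fixed $k$ and $l$, all these sets therefore lie on one chain. By Lemma~\ref{lem:drift}, the $b$ differences $v_k^{S_k(s)}-v_k^{S_k^l(s)}$ are orthogonal. Consequently,
\[
\|m_k-m_k^l\|^2\le\frac1{b^2}\sum_{j=1}^ph(q_{kj})\sum_{s=r-b}^{r-1}\PP\big(j\in S_k(s)\setminus S_k^l(s)\big).
\]
The event on the right implies $j\in S_k(r-b)$, $V_j^{-k}=s$ and $j\in\hE^{(l)}$. For a given $j$, it can hold for at most one $s$, and then for at most $r-1$ values of $l$. Hence
\[
\sum_{l\ne k}\|m_k-m_k^l\|^2\le\frac{r-1}{b^2}H_k ,
\]
and \eqref{eq:step2} becomes
\begin{equation}\label{eq:step3}
\cL\le\rho\Big(1+\frac{r-1}{b^2}\Big)\sum_{k=1}^KH_k .
\end{equation}

\paragraph{Step 4: counting voters.}
Let $J_j\subseteq[K]$ consist of the first $\min(r,V_j)$ machines that vote for $j$. By independence,
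\[
q_{kj}\,\PP\big(j\in S_k(r-b)\big)=\PP\big(k\in J_j,\ |J_j|>r-b\big).
\]
Put $w_{j,J}=\PP(J_j=J)$, and note that $w_{j,J}\le\prod_{k\in J}q_{kj}$. Since $h(q)\le q\log(e/q)$,
\[
\sum_kH_k\le\sum_{j,J}w_{j,J}\sum_{k\in J}\log\frac e{q_{kj}}
\le\sum_{j,J}w_{j,J}\Big(r+\log\frac1{w_{j,J}}\Big).
\]
Here the sums run over $j\in[p]$ and $r-b<|J|\le r$, with zero weights omitted. There are at most $pM_b$ weights, and their total is $d_b$. By concavity, the last expression is at most $d_b\{r+\log(pM_b/d_b)\}$. Substituting in \eqref{eq:step3} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}

For $M\ge1$, the function
\begin{equation}\label{eq:g}
g(x)=x\{r+\log(pM/x)\}
\end{equation}
is increasing on $(0,p]$. Taking $r=b=1$ gives (i).

For (ii), apply the theorem with $b=1$ to the votes on the single candidate $j$. Its left side, $I(\bar Z;1\{j\in\hE\})$, is at least $\pi_j$ times the relative entropy in (ii).

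For (iii), take $b=\lceil\sqrt r\,\rceil$ and use $d_b\le p$ and $M_b\le(eK/r)^r$. This gives the bound with $r$ in place of $r_*$. The complement of $\hE$ is obtained by applying the threshold $K+1-r$ to the complements of the local sets. The bound therefore also holds with $K+1-r$. \qed

\section{Proofs for Section~\ref{sec:sharp}}

Throughout this appendix, $c$ and $C$ denote positive universal constants that may change from line to line. The hypotheses give $\ell\ge\log3$ and $\log(K/r)\ge\log2$.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We first compare $d_b$ with $d$.

\begin{lemma}\label{lem:binom}
Let $\ell\ge1$, $49\ell\le r\le K/2$ and $m=\lfloor\sqrt{r/\ell}\rfloor$. If $V\sim\Bin(K,q)$, then
\[
\PP(V\ge r-m)\le e^{-\ell}+(1+e^{14})\,\PP(V\ge r).
\]
\end{lemma}

\begin{proof}
We may assume $0<q<1$. Put $a=r-m-\sqrt{2r\ell}$ and $y=r+m-a$. Then $y\le3.5\sqrt{r\ell}\le r/2$. If $Kq\le a$, the Chernoff bound gives
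\[
\PP(V\ge r-m)\le\exp\Big\{-\frac{(r-m-Kq)^2}{2(r-m)}\Big\}\le e^{-\ell}.
\]
If $Kq>a$, then for $0\le s<r+m$,
\[
\frac{\PP(V=s+1)}{\PP(V=s)}=\frac{Kq}{s+1}\cdot\frac{K-s}{K-Kq}
\ge\frac a{r+m}\cdot\frac{K-r-m}{K-a}\ge\Big(1-\frac yr\Big)^2\ge e^{-4y/r},
\]
where we used $K-a\ge r$. Since $4ym/r\le14$, it follows that $\PP(V=s)\le e^{14}\,\PP(V=s+m)$ for $r-m\le s<r$. Sum over these $s$.
\end{proof}

\paragraph{Upper bound.}
Theorem~\ref{thm:upper} with $b=1$ gives
\begin{equation}\label{eq:b1}
\cL^*\le\frac{rd}K\Big\{r+\ell+\log\binom Kr\Big\}.
\end{equation}
If $r<49\ell$, this is at most $C\cR$. It also gives the upper half of the asymptotic formula.

Suppose that $r\ge49\ell$, and take $b=\lfloor\sqrt{r/\ell}\rfloor+1\le r$. Each $V_j$ is binomial in a balanced problem, and $pe^{-\ell}=d$. Lemma~\ref{lem:binom} therefore gives $d_b\le Cd$. The function $g$ in \eqref{eq:g} is increasing and $g(x)/x$ is decreasing, so $g(d_b)\le Cg(d)$. Hence
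\[
\cL^*\le\frac{C(1+\ell)d}K\Big(r+\ell+r\log\frac{eK}r\Big)\le C\cR .
\]

\paragraph{Lower bound.}
Take $X^{(k)}=I_p$, $\mu=0$, $\sigma=1$, and the rule
\begin{equation}\label{eq:threshold}
\hE^{(k)}=\{j:Z_{kj}>\tau\}.
\end{equation}
Write $q=1-\Phi(\tau)$ and $\pi(q)=\PP(\Bin(K,q)\ge r)$. Choose $\tau$ so that $\pi(q)=d/p=e^{-\ell}$. A binomial law with integer mean has that mean as its median \citep{KB}, so $\pi(r/K)\ge1/2$. Since $\pi(q)\le1/3$, we have
\[
x:=\log\frac r{Kq}>0,\qquad q<\frac12,\qquad \tau>0 .
\]

Let $\varphi$ be the standard normal density. Conditioning on the other machines gives
\[
\E[Z_{kj}1\{V_j\ge r\}]=\varphi(\tau)\,\PP(V_j^{-k}=r-1)=\frac{\varphi(\tau)\,\pi'(q)}{K}.
\]
Therefore
\[
\theta:=\E[\bar Z_j\mid j\in\hE]=\frac{\varphi(\tau)}q\,\frac\eta{\sqrt K},
\qquad\text{where }\eta=\frac{q\,\pi'(q)}{\pi(q)} .
\]
The pairs $(\bar Z_j,V_j)$ are independent over $j$. Lemma~\ref{lem:basic}(ii) gives
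\begin{equation}\label{eq:lower}
\cL^*\ge\frac{d\theta^2}2=\frac d{2K}\Big(\frac{\varphi(\tau)}q\Big)^2\eta^2 .
\end{equation}

We bound $\eta$ in two ways. Differentiating the binomial probabilities gives
\begin{equation}\label{eq:eta1}
\eta=\frac{\E[V_j-Kq\mid V_j\ge r]}{1-q}\ge r(1-e^{-x}).
\end{equation}
Next, $y\mapsto\pi(e^y)$ is the distribution function of a density proportional to $e^{ry}(1-e^y)^{K-r}$ on $y<0$. This density is log-concave, so $\log\pi(e^y)$ is concave. Its derivative at $\log q$ is $\eta$. Comparing with the chord to $\log(r/K)$ gives
\begin{equation}\label{eq:eta2}
\eta\ge\frac{\ell-\log2}x\ge\frac\ell{3x}.
\end{equation}
If $x\ge1$, then \eqref{eq:eta1} gives $\eta\ge r/2$. If $x<1$, it gives $\eta\ge rx/2$, which we multiply by \eqref{eq:eta2}. In both cases,
\[
\eta^2\ge r\min(r,\ell)/6 .
\]

The ratio $(\varphi(\tau)/q)^2/\{2\log(1/q)\}$ is positive and continuous on $\tau\ge0$, and tends to $1$ as $\tau\to\infty$. It is therefore bounded away from zero. Also $q<r/K$ and $q^r\le\pi(q)=e^{-\ell}$, so $\log(1/q)\ge\max\{\log(K/r),\ell/r\}$. We conclude that
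\begin{equation}\label{eq:theta}
d\theta^2\ge c\,\frac{rd}K\min(r,\ell)\Big(\log\frac Kr+\frac\ell r\Big)\ge c\,\cR .
\end{equation}
The last inequality is immediate if $r\le\ell$, and uses $\log(K/r)\ge\log2$ otherwise.

\paragraph{The constant.}
Suppose that $\ell/r\to\infty$. Since $q<1/2$ and $Kq<r$,
\[
e^{-\ell}\ge\binom Krq^r(1-q)^K\ge\binom Krq^re^{-2r}.
\]
Hence $r\log(1/q)\ge\ell+\log\binom Kr-2r$. Using $\binom Kr\ge(K/r)^r$, we get $x\ge\ell/r-2\to\infty$. Thus $q\to0$, and \eqref{eq:eta1} gives $\eta\ge(1-o(1))r$. By \eqref{eq:lower},
\[
\cL^*\ge\frac{d\theta^2}2\ge(1-o(1))\frac{r^2d}K\log\frac1q
\ge(1-o(1))\frac{rd}K\Big\{\ell+\log\binom Kr\Big\}.
\]
This matches \eqref{eq:b1}. It also shows that $d\theta^2\sim2\cL^*$. \qed

\subsection{Proof of Theorem~\ref{thm:lasso}}\label{app:lasso}

Keep $\tau$ and $\theta$ from the preceding proof, and put $\Delta=\sqrt d\,\theta$. The assertions about the size of $\Delta$ follow from \eqref{eq:lower}, \eqref{eq:theta}, the upper bound on $\cL^*$, and the last line of that proof.

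We use a design in which one predictor is equally correlated with all the others, in the spirit of the worst-case example of \citet{Berk}. Let $e_0,\dots,e_p$ be the standard basis of $\R^{p+1}$. Every machine has columns $x_0=e_0$ and $x_j=e_0+e_j$ for $j\in[p]$. It observes $Y^{(k)}=\beta_0e_0+Z_k$ and minimizes
\[
\frac12|Y^{(k)}-X^{(k)}\gamma|^2+\lambda|\gamma_0|+(\lambda+\tau)\sum_{j=1}^p|\gamma_j| .
\]
Consider the candidate solution
\[
\gamma_j=(Z_{kj}-\tau)_+\quad(j\in[p]),\qquad
\gamma_0=\beta_0+Z_{k0}-\lambda-\sum_{j=1}^p\gamma_j .
\]
Its residual has inner product $\lambda$ with $x_0$ and $\lambda+\min(Z_{kj},\tau)$ with $x_j$. It satisfies the optimality conditions, and is the unique minimizer, whenever $\gamma_0>0$ and all $Z_{kj}\ge-2\lambda-\tau$. Choose $\lambda$, and then $\beta_0$, so large that this happens on all machines with probability at least $1-1/(p+1)$.

On that event, $\hE=\{0\}\cup F$, where $F$ is the aggregated model under \eqref{eq:threshold}. Since $\E|F|=d$ and $p\to\infty$, this proves (i). Write $W_j=K^{-1/2}\sum_kZ_{kj}$. On the same event, least squares in the selected model gives
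\[
T=\frac{W_0-\sum_{j\in F}W_j}{\sqrt{1+|F|}} .
\]

Given $F$, the variables $W_j$ with $j\in F$ are i.i.d.\ with a law $\nu$ of mean $\theta$. They are independent of $W_0\sim\N(0,1)$. The leakage under \eqref{eq:threshold} is at least $d\,\KL(\nu\|\N(0,1))$, so Theorem~\ref{thm:sharp} gives $\KL(\nu\|\N(0,1))\le C\cR/d$.

The transportation inequality of \citet{Tal} states that $\nu$ and $\N(0,1)$ can be coupled with mean squared difference at most $2\KL(\nu\|\N(0,1))$. Given $F$, use this coupling independently for each $j\in F$ to write $W_j=N_j+\varepsilon_j$. Here $N_j\sim\N(0,1)$, $\E\varepsilon_j=\theta$ and $\E\varepsilon_j^2\le C\cR/d$. Then
\[
T=\frac{W_0-\sum_{j\in F}N_j}{\sqrt{1+|F|}}
-\frac{|F|\,\theta}{\sqrt{1+|F|}}
-\frac{\sum_{j\in F}(\varepsilon_j-\theta)}{\sqrt{1+|F|}} .
\]
The first fraction is exactly standard normal. Since $|F|\sim\Bin(p,d/p)$ and $d\to\infty$, the second is $(1+o_p(1))\Delta$. The third has second moment at most $C\cR/d=o(\Delta^2)$. This proves (ii).

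Along any subsequence on which $\Delta\to\Delta_\infty\in[0,\infty]$, naive coverage tends to $\PP(|N-\Delta_\infty|\le z_{1-\alpha/2})$. This equals $1-\alpha$ only when $\Delta_\infty=0$. If $\cR\to\infty$, then $T/\Delta\to-1$ in probability, which proves the last assertion. \qed

\section{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

Let $\Psi_{k,n}$ be the sum of $\psi_n$ over the observations on machine $k$, divided by $\sqrt{n_k}$. If $\rho_0=0$, the central contribution to the pivots is $o_p(1)$ and we omit it. The Lindeberg theorem gives $\Psi_{k,n}\Rightarrow\N(0,\Sigma)$ for every remaining $k$. Write $\Sigma=BB^\top$, where $B$ has full column rank. The rows of $B$ are unit vectors.

Take a subsequence along which $\Err$ tends to its limit superior. The local sets take finitely many values, so the pairs $(\Psi_{k,n},\hE^{(k)})$ are tight. Along a further subsequence they converge in law to pairs $(BZ_k,\widetilde E^{(k)})$. These pairs are independent across machines, and each $Z_k$ is standard normal. Each $\widetilde E^{(k)}$ can be represented as a measurable function of $Z_k$ and an independent uniform seed.

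The limit thus satisfies the hypotheses of Theorem~\ref{thm:upper} with $A_k=\sqrt{\rho_k}\,I$. Let $\widetilde E$ be its aggregated model. The quantity $d_b$ converges to its value in the limit problem, so $I(\bar Z;\widetilde E)\le\delta$.

By Assumption~\ref{as:linear}, the pivots and $\hE$ converge jointly to $(B\bar Z,\widetilde E)$. Every coordinate of $B\bar Z$ is standard normal, so the boundaries of the coverage events have probability zero. Hence each term of the finite sum
\[
\Err=\sum_{E\ne\emptyset}\max_{j\in E}
\Big|\PP\big(|T_{E,j}|\le z_{1-\alpha/2},\ \hE=E\big)-(1-\alpha)\PP(\hE=E)\Big|
\]
converges to its counterpart in the limit problem. Lemma~\ref{lem:basic}(i) bounds the limiting sum by $\sqrt{\delta/2}$. For the union rule with equal local shares, use $\rho\le1/K$ and Corollary~\ref{cor:cases}(i). \qed

\end{document}
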